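\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{indentfirst}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the slow convergence of the last trajectory of a randomly perturbed gradient flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A gradient flow perturbed by noise of size $\eps$ passes the saddles of a Morse function in time $O(\ln(\eps^{-1}))$ from any given initial point. We drive all initial points by the same additive noise and ask when the last of them arrives at the minimizer. If there is a saddle, this time is always exponentially large in $\eps^{-2}$. Under a splitting condition on the Hessian, we prove that for every $\eps$ the tail of the last exit time from a domain decays at a rate equal to the lowest Dirichlet eigenvalue of the Witten Laplacian on differential forms. Thus the exponentially small eigenvalues in positive degree are escape rates. For one saddle, the exponent of the last exit time is twice the Agmon distance to the boundary. For a landscape whose saddles form well separated groups, the exponent of the last arrival time is twice the length of the longest finite bar of its persistence barcode. An example with torsion shows that this formula does not extend to all landscapes.
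\end{abstract}

\section{Introduction}

\subsection{Setup and the main results}

Let $F:\R^n\to\R$ be a smooth Morse function with bounded second derivatives, such that $\langle x,\nabla F(x)\rangle\ge c_0|x|$ for some $c_0>0$ and all large $|x|$. Suppose that $F$ has exactly one local minimum $x^*$ and $k\ge1$ further critical points. We call these \emph{saddles}, local maxima included. Given one Wiener process $W$ in $\R^n$, we solve
\begin{equation}\label{Eq:Flow}
\varphi_t(x)=x-\int_0^t\nabla F(\varphi_s(x))\,ds+\eps W_t
\end{equation}
for all $x$ at once. The solutions are called \emph{trajectories}.

Fix $e>0$ and $H$ so that all saddle values lie strictly between $F(x^*)+e$ and $H$, and put
$$A=\{F\le F(x^*)+e\}\ ,\qquad K=\{F\le H\}\ .$$
The gradient flow carries a large sphere onto $\partial K$, so $K$ is diffeomorphic to a closed ball. Let $T_x^\eps=\inf\{t\ge0:\varphi_t(x)\in A\}$.

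Yang, Hu and Li \cite{YHL} bound $\EE T^\eps_x$ asymptotically by a constant times $k\ln(\eps^{-1})$. They assume that the flow has a $\mathbf{C}^{(2)}$ linearization at each saddle, and they allow multiplicative noise. Their central step is a bound on the mean exit time from a neighborhood of a saddle that is uniform in the initial point. We ask what happens when the supremum over initial points is taken \emph{before} the expectation. Our objects are
$$T^\eps=\sup_{x\in K}T^\eps_x\ ,\qquad \tau^\eps_G=\sup_{x\in G}\ \inf\{t\ge0:\varphi_t(x)\notin G\}\ ,$$
where $G$ is a bounded open set. We call them the \emph{last arrival time} and the \emph{last exit time}. With the terminology of Sections 1.2 and 1.3, the answer is as follows.

\paragraph{Main Result.}
\textit{(i) The time $T^\eps$ is always exponentially large in $\eps^{-2}$ (Theorem \ref{Thm:General}).}

\textit{(ii) If $F$ satisfies the splitting condition on $G$, then for every $\eps>0$ the exponential decay rate of $\PP(\tau_G^\eps>t)$ is the lowest Dirichlet eigenvalue of the Witten Laplacian on forms of all degrees (Theorem \ref{Thm:Tail}).}

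\textit{(iii) Near one saddle $O$, the quantity $\eps^2\ln\tau^\eps_G$ tends to twice the Agmon distance from $O$ to $\partial G$ (Theorem \ref{Thm:OneSaddle}).}

\textit{(iv) If the saddles form well separated groups, each satisfying the splitting condition, then $\eps^2\ln T^\eps$ tends to twice the length of the longest finite bar of $F$ (Theorem \ref{Thm:Main}).}

\medskip

Statement (iv) covers open sets of potentials in every dimension $n\ge2$, with arbitrarily many saddles. For arbitrary $F$ we obtain lower and upper bounds, and we show that the formula in (iv) can fail. We do not determine the exponent in that generality. We treat only additive noise. For multiplicative noise the flow is not determined by the diffusion matrix alone.

\subsection{Splitting condition}

\begin{definition}\label{Def:Split}
Let $G$ be bounded, open and convex. We say that $F$ is split on $G$ along a subspace $E$ at height $a\in\R$ if, for every $x\in\overline G$, the quadratic form $\nabla^2F(x)-aI$ is negative definite on $E$ and positive definite on $E^\perp$.
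\end{definition}

\begin{definition}[splitting condition]\label{Def:Splitting}
The function $F$ satisfies the splitting condition on $G$ if there are subspaces $E_-\subset E_+$ with $\dim E_+-\dim E_-\le1$, and numbers $a_-\le0\le a_+$, such that $F$ is split on $G$ along $E_-$ at height $a_-$ and along $E_+$ at height $a_+$. If $E_-=E_+$, we say that $F$ is concave--convex on $G$.
\end{definition}

No smallness of the mixed second derivatives is required. The condition holds on any small ball around a point where the kernel of the Hessian has dimension at most one: take for $E_-$ the negative eigenspace, and for $E_+$ its sum with the kernel. In particular, $F$ is concave--convex near each saddle. The condition persists on slightly larger convex sets and under $\mathbf{C}^{(2)}$-small changes of $F$. When $E_-\ne E_+$, the set $G$ may contain any number of critical points.

\subsection{The Witten Laplacian and the barcode}

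Throughout, $h=\eps^2$. Let $d_h=e^{-F/h}(hd)e^{F/h}$, where $d$ is the exterior derivative. The Witten Laplacian \cite{Witten} is $\Delta_h=d_hd_h^*+d_h^*d_h$. On $j$-forms in $\R^n$,
$$\mathcal{A}_j:=\frac1{2h}\,e^{F/h}\Delta_h\,e^{-F/h}=-\frac h2\Delta+\nabla F\cdot\nabla+(\nabla^2F)^{[j]}\ .$$
The first two terms act on each coefficient, and $M^{[j]}$ is the extension of a matrix $M$ to $\Lambda^j\R^n$ as a derivation. On a bounded open set $G$ we impose the Dirichlet condition on \emph{all} coefficients, so that the form domain is $H^1_0$. Then $\mathcal{A}_j$ is self-adjoint in $L^2(G,e^{-2F/h}dx)$ and has compact resolvent. Let $\mu_j(G)$ be its lowest eigenvalue, and put
$$\mu(G)=\min_{0\le j\le n}\mu_j(G)\ .$$
Since $\frac{d}{dt}D\varphi_t=-\nabla^2F(\varphi_t)D\varphi_t$, the Feynman--Kac formula reads
\begin{equation}\label{Eq:FK}
(e^{-t\mathcal{A}_j}\omega)(x)=\EE\Big[\mathbf{1}\{\varphi_s(x)\in G\text{ for all }s\le t\}\,(\Lambda^jD\varphi_t(x))^T\omega(\varphi_t(x))\Big]\ .
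\end{equation}
The transition density at time $1$ is bounded, so eigenforms are bounded.

The \emph{Agmon distance} $\rho(x,y)$ is the infimum of $\int|\nabla F(\psi)|\,|\dot\psi|\,dt$ over paths $\psi$ from $x$ to $y$.

The real homology of the sublevel sets $\{F\le c\}$, together with the maps induced by inclusion, decomposes into intervals called \emph{bars}. A bar $[a,b)$ of degree $j$ records a $j$-dimensional class that appears at level $a$ and dies at level $b$. We write $\ell$ for the greatest length of a finite bar. In our setting every finite bar has degree between $1$ and $n-1$, and its endpoints are saddle values.

We use three published facts. In them $\Omega$ is either a closed oriented Riemannian manifold with a Morse function $F$, or a bounded open subset of $\R^n$ with no critical point on its boundary, with the Dirichlet condition.

\medskip

\textbf{(W1)} (Harmonic approximation \cite{HS}.) There is $c>0$ such that, for small $h$, the number of eigenvalues of $\Delta_h$ on $j$-forms in $[0,ch]$ equals the number of critical points of index $j$ in $\Omega$. These eigenvalues are $o(h)$.

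\textbf{(W2)} (Agmon estimates \cite{HS}.) Let $\mathcal C$ be the set of critical points in $\Omega$. For every $\delta>0$, an $L^2$-normalized eigenform belonging to such an eigenvalue is $O(e^{-(\rho(x,\mathcal C)-\delta)/h})$, uniformly on compact subsets of $\Omega$. The same holds for its derivatives of any fixed order.

\textbf{(W3)} (Arrhenius law for forms \cite{LNV13,LNV24}.) On a closed manifold, the nonzero eigenvalues in (W1) are indexed by the finite bars. A bar of degree $j$ and length $l$ contributes one eigenvalue $\lambda$ in each of the degrees $j$ and $j+1$, and $h\ln\lambda\to-2l$.

\subsection{Relation with earlier work and with statistical machine learning}

For a single trajectory, the logarithmic exit time from a saddle goes back to Kifer \cite{Kifer}. Chains of saddles are treated in \cite{Bakhtin,AMB,YHL}. Exponential delays of a single run of the stochastic gradient method are caused by additional local minima; see \cite{AIMM} for sharp estimates. Our landscapes have none.

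Trajectories with a common noise are the subject of synchronization by noise \cite{FGS}. The closest earlier result known to us is that of Vorkastner \cite{Vorkastner}. For radially symmetric gradient systems, she showed that a set needs an exponentially long time to approach the random attractor, while a point needs much less. Here there is no symmetry, the saddles have any index, and we identify the rate. The existence, for a given noise path, of a trajectory that stays near a saddle is familiar in reaction rate theory \cite{BHU}.

Representations such as \eqref{Eq:FK} are classical, and Elworthy and Rosenberg \cite{ER} used stochastic flows to relate stability to topology. T\u{a}nase-Nicola and Kurchan \cite{TNK} interpreted the low eigenforms in terms of unstable manifolds. In general \eqref{Eq:FK} averages a quantity that is signed and grows with time, so it does not estimate a probability. Our observation is that, under the splitting condition, the integral over $x$ of one matrix entry is nonnegative and bounded. It also detects whether any trajectory remains in $G$. The proof uses indefinite quadratic Lyapunov forms, a standard tool of hyperbolic dynamics \cite{Lewowicz}.

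In the language of the stochastic gradient method, a common noise corresponds to a fixed random seed. The bound of \cite{YHL} concerns an initialization chosen independently of the seed. Our results give the cost of a guarantee that holds, for one seed, for all initializations together (Corollary \ref{Cor:SGD}).

Section 2 treats the last exit time from one convex set. Section 3 turns to the whole landscape and ends with the main theorem and its consequences.

\section{Analysis of the last exit time from a neighborhood of one group of saddles}

\begin{theorem}\label{Thm:Tail}
Let $F$ satisfy the splitting condition on $G$. Then for every $\eps>0$,
\begin{equation}\label{Eq:Tail}
\PP(\tau_G^\eps>t)\ge e^{-\mu(G)t}\ \text{ for all }t\ge0\ ,\qquad
\lim_{t\to\infty}\frac1t\ln\PP(\tau_G^\eps>t)=-\mu(G)\ .
\end{equation}
If the splitting condition holds on $G'\supset\overline G$, then there is $C$, independent of $\eps$ and $t$, such that
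\begin{equation}\label{Eq:TailUpper}
\PP(\tau_G^\eps>t)\le C(1+t)\,e^{C/h}\,e^{-\mu(G')t}\ .
\end{equation}
For an arbitrary bounded open $G$, with no splitting condition, $\PP(\tau_G^\eps>t)\ge e^{-\mu_n(G)t}$.
\end{theorem}

We first fix some notation. Let $\varphi_{r,t}$ be the flow from time $r$ to time $t$, and define the open set
$$U_{r,t}(G)=\{x:\varphi_{r,s}(x)\in G\text{ for all }s\in[r,t]\}\ .$$
Thus $\tau_G^\eps>t$ exactly when $U_{0,t}(G)\neq\emptyset$. Let $\pi_\pm$ be the orthogonal projections onto $E_\pm$, and put
$$\Psi^\pm_{r,t}(x)=\pi_\pm\varphi_{r,t}(x)+(I-\pi_\pm)x\ ,\qquad
I^\pm_{r,t}(G)=\mathrm{Leb}\,\Psi^\pm_{r,t}(U_{r,t}(G))\ .$$
These maps record the $E_\pm$-component of a trajectory at the final time and the complementary component at the initial time. Since $G$ is bounded, $I^\pm_{r,t}(G)$ is bounded by a constant that depends only on $G$.

\medskip

\textit{Proof.} We use Lemmas \ref{Lm:Volume} and \ref{Lm:Thick} below. By independence of the increments of $W$,
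\begin{equation}\label{Eq:Submult}
\PP(\tau_G^\eps>t+s)\le\PP(\tau_G^\eps>t)\,\PP(\tau_G^\eps>s)\ .
\end{equation}
Parts (i) and (ii) of Lemma \ref{Lm:Volume} give, for every $j$,
\begin{equation}\label{Eq:VolumeBound}
\int_{U_{0,t}(G)}\|\Lambda^jD\varphi_t(x)\|\,dx\le C\,\mathbf{1}\{\tau_G^\eps>t\}\ .
\end{equation}
For $j=n$ this holds without any splitting, because the integral is then the volume of a subset of $G$. Let $\omega$ be an eigenform for $\mu_j(G)$. By \eqref{Eq:FK} and \eqref{Eq:VolumeBound},
$$e^{-\mu_j(G)t}\|\omega\|_{L^1}\le C\|\omega\|_{L^\infty}\,\PP(\tau_G^\eps>t)\ .$$
Apply this at time $mt$, use \eqref{Eq:Submult}, take $m$-th roots and let $m\to\infty$. The constants disappear, and we obtain $\PP(\tau_G^\eps>t)\ge e^{-\mu_j(G)t}$. This proves both lower bounds.

By Lemma \ref{Lm:Thick}, the event $\{\tau_G^\eps>t\}$ is covered by at most $C(1+t)$ events of the form
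$$\{I^+_{0,r}(G')\ge c\}\cap\{I^-_{r,t}(G')\ge c\}\ ,$$
with $r$ deterministic. The two events in this intersection are independent. Markov's inequality and Lemma \ref{Lm:Volume}(iii) now give \eqref{Eq:TailUpper}.

Finally, let $G'$ be the dilation of $G$ by a factor $1+\eta$ about one of its points. A change of variables in the Rayleigh quotient shows that $\mu(G')\to\mu(G)$ as $\eta\downarrow0$, for fixed $\eps$. This gives the limit in \eqref{Eq:Tail}. $\square$

\medskip

The lemmas rest on one differential inequality. Let $z_s$ be the difference of two trajectories that stay in a convex set on which the splitting condition holds. The noise cancels, so $\dot z=-M_sz$, where $M_s$ is the average of $\nabla^2F$ over a segment in that set. In particular $|\dot z|\le C|z|$. The vector $z_s=D\varphi_{r,s}(x)\xi$ solves an equation of the same kind. Put
$$Q_\pm(z)=|\pi_\pm z|^2-|(I-\pi_\pm)z|^2\ .$$
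Since $M_s$ is symmetric, its off-diagonal blocks cancel in the derivative of $Q_\pm(z_s)$. Hence, for some $\gamma>0$,
\begin{equation}\label{Eq:Cone}
\frac d{ds}Q_\pm(z_s)\ge-2a_\pm Q_\pm(z_s)+2\gamma|z_s|^2\ .
\end{equation}
The constants in the next three lemmas do not depend on $\eps$, on the noise path or on the time interval.

\begin{lemma}\label{Lm:Volume}
Let $F$ satisfy the splitting condition on $G$.

(i) On $U_{r,t}(G)$ the maps $\Psi^\pm_{r,t}$ are injective, and their Jacobians $m^\pm$ are positive.

(ii) On $U_{r,t}(G)$ we have $\|\Lambda^jD\varphi_{r,t}\|\le4^n\max(m^-,m^+)$ for every $j$.

(iii) $\EE I^\pm_{r,t}(G)\le Ce^{C/h}e^{-\mu(G)(t-r)}$.
\end{lemma}

\textit{Proof.} Take $r=0$. Fix one of the two signs and omit it, and let $p=\dim E$. By \eqref{Eq:Cone},
\begin{equation}\label{Eq:ConeInt}
Q(z_t)\ge e^{-2at}Q(z_0)\ .
\end{equation}
If $\Psi(x)=\Psi(x')$, then the difference of the two trajectories has $z_0\in E$ and $z_t\in E^\perp$. So \eqref{Eq:ConeInt} forces $z_0=0$.

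Write $D\varphi_t=\left(\begin{smallmatrix}J_{11}&J_{12}\\ J_{21}&J_{22}\end{smallmatrix}\right)$ with respect to $E\oplus E^\perp$. Then $m=\det J_{11}$. For $\xi\in E$, inequality \eqref{Eq:ConeInt} says that
$$|J_{11}\xi|^2-|J_{21}\xi|^2\ge e^{-2at}|\xi|^2\ .$$
Therefore all singular values of $J_{11}$ are at least $e^{-at}$, and $\|J_{21}J_{11}^{-1}\|\le1$. The determinant of $J_{11}$ starts at $1$ and never vanishes, so it is positive. This proves (i).

Let $S=J_{22}-J_{21}J_{11}^{-1}J_{12}$. The vector $(-J_{11}^{-1}J_{12}\xi,\xi)$ is mapped to $(0,S\xi)$. Thus \eqref{Eq:ConeInt} gives $\|J_{11}^{-1}J_{12}\|\le1$ and $\|S\|\le e^{-at}$. In the factorization
$$D\varphi_t=\begin{pmatrix}I&0\\ J_{21}J_{11}^{-1}&I\end{pmatrix}
\begin{pmatrix}J_{11}&0\\0&S\end{pmatrix}
\begin{pmatrix}I&J_{11}^{-1}J_{12}\\0&I\end{pmatrix}$$
the outer factors have norm at most $2$. The product of the $j$ largest singular values of the middle factor is at most $\det J_{11}$ in two cases: when $j\le p$ and $a\le0$, and when $j\ge p$ and $a\ge0$. Every $j$ satisfies $j\le\dim E_-$ or $j\ge\dim E_+$. This proves (ii).

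Let $\omega_E$ be the constant unit $p$-form associated with $E$. Then $m=\langle\Lambda^pD\varphi_t\,\omega_E,\omega_E\rangle$. By (i) and \eqref{Eq:FK},
$$\EE I_{0,t}(G)=\int_G\langle e^{-t\mathcal{A}_p}\omega_E,\omega_E\rangle\,dx
\le\mathrm{Leb}(G)\,e^{(\sup_GF-\inf_GF)/h}\,e^{-\mu_p(G)t}\ .$$
The last step uses the spectral theorem in $L^2(G,e^{-2F/h}dx)$. $\square$

\medskip

From now on we write $z=(u,v,w)$, where $u\in E_-$, $w\in E_+^\perp$, and $v\in\R$ is the coordinate along a unit vector $\mathbf{e}$ of $E_+\cap E_-^\perp$. If $E_-=E_+$, we put $v=0$. Thus $Q_\pm=|u|^2\pm v^2-|w|^2$.

\begin{lemma}\label{Lm:Apriori}
Let $z$ be the difference of two trajectories that stay, during $[r,t]$, in a set $G'$ on which the splitting condition holds. Then the following hold on $[r,t]$.

(i) $|z|\le C(|w_r|+|u_t|+\sup|v|)$.

(ii) If $Q_-(z_r)\ge0$, then $|z|\le C|u_t|$.

(iii) If $Q_+(z_r)>0$ and $v_r>0$, then $v\ge-C|u_t|$.
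\end{lemma}

\textit{Proof.} (i) Let $N=|w_r|+|u_t|+\sup|v|$ and $q=|u|^2-|w|^2$. The Hessian is negative definite on $E_-$ and positive definite on $E_+^\perp$. So
$$\dot q\ge\gamma|z|^2-CN^2\ge\gamma|q|-CN^2\ .$$
Thus $q$ is increasing wherever $|q|>CN^2/\gamma$. Since $q_r\ge-N^2$ and $q_t\le N^2$, it follows that $|q|\le C'N^2$ throughout. In particular $|z_r|\le C''N$. Integrating the displayed inequality shows that the integral of $|z|^2$ over any subinterval of length one is $O(N^2)$. Together with $|\dot z|\le C|z|$, these two bounds give (i).

(ii) By \eqref{Eq:Cone}, $Q_-$ remains nonnegative. As $a_-\le0$, we get $\dot Q_-\ge2\gamma|z|^2$. Hence $2\gamma\int_r^t|z|^2\,ds\le|u_t|^2$. Also $|z_t|^2\le2|u_t|^2$. Now integrate the inequality $\big|\frac d{ds}|z|^2\big|\le C|z|^2$ backwards from $t$.

(iii) By \eqref{Eq:Cone}, $Q_+$ remains positive. At the first zero of $v$, if there is one, we have $Q_-=Q_+>0$. Part (ii) applies from that time on. $\square$

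\medskip

The next lemma says that one remaining trajectory is accompanied by a definite volume of others.

\begin{lemma}\label{Lm:Thick}
Let the splitting condition hold on $G'\supset\overline G$. There are $c,\kappa>0$ such that, whenever $\tau_G^\eps>t$, some $r\in\kappa\mathbb{Z}\cap[0,t]$ satisfies
$$I^+_{0,r}(G')\ge c\qquad\text{and}\qquad I^-_{r,t}(G')\ge c\ .$$
\end{lemma}

\textit{Proof.} We use a continuation argument. By Lemma \ref{Lm:Volume}(i), the map $\Psi=\Psi^\pm_{r,t}$ is a diffeomorphism of $U=U_{r,t}(G')$ onto an open set. Let $B$ be a connected set that meets $\Psi(U)$. Suppose that all trajectories issued from $U\cap\Psi^{-1}(B)$ stay in one compact subset of $G'$. Then $B\cap\Psi(U)$ is both open and closed in $B$, so $B\subset\Psi(U)$.

Let $y$ be a trajectory that stays in $G$ during $[0,t]$. Let $\delta$ be a small fixed multiple of $\mathrm{dist}(G,\partial G')$.

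If $E_-=E_+$, take $r=0$. Lemma \ref{Lm:Apriori}(i) and continuation show that the image of $\Psi^-_{0,t}$ contains the ball of radius $\delta$ about $\Psi^-_{0,t}(y_0)$. Moreover $I^+_{0,0}(G')=\mathrm{Leb}(G')$. We may therefore assume that $E_-\ne E_+$.

\emph{Step 1: the choice of $r$.} For $\theta\ge0$ let $y^\theta$ be the trajectory in $G'$ with
$$\Psi^-_{0,t}(y^\theta_0)=\Psi^-_{0,t}(y_0)+\theta\mathbf{e}\ .$$
By continuation, it exists and depends continuously on $\theta$ as long as $\sup_{[0,t]}|y^\theta-y|\le\delta$. This supremum is at least $\theta$, so there is a first $\theta_1$ at which it equals $\delta$. Put $\bar y=y^{\theta_1}$.

The difference $\bar y-y$ has $w_0=0$, $u_t=0$ and $v_0>0$. By parts (iii) and (i) of Lemma \ref{Lm:Apriori}, it satisfies $v\ge0$ and $\sup v\ge\delta/C$. Also $|\dot v|\le C\delta$. Hence, for suitable constants $\kappa,c_1>0$, there is $r\in\kappa\mathbb{Z}\cap[0,t]$ with $v_r\ge2c_1\delta$.

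Choose $\hat y=y^\theta$, with $0<\theta<\theta_1$, whose $\mathbf{e}$-coordinate at time $r$ is halfway between those of $y$ and $\bar y$. Both differences $z=\hat y-y$ and $z=\bar y-\hat y$ have $w_0=0$, $u_t=0$ and $v_r\ge c_1\delta$. For both of them, \eqref{Eq:Cone} and $|\dot z|\le C|z|$ give
\begin{equation}\label{Eq:Inside}
Q_+(z_r)\ge e^{-2a_+r}|z_0|^2+2\gamma\int_0^re^{-2a_+(r-s)}|z_s|^2\,ds\ge c_2|z_r|^2\ge c_2c_1^2\delta^2\ .
\end{equation}

\emph{Step 2: the interval $[r,t]$.} Let $\delta'$ be a small fixed multiple of $\delta$. Let $\tilde y$ be any trajectory that stays in $G'$ during $[r,t]$ and satisfies
$$|\Psi^-_{r,t}(\tilde y_r)-\Psi^-_{r,t}(\hat y_r)|\le\delta'\ .$$
Then $|\tilde y_r-\hat y_r|\le C\delta'$. This is immediate if $Q_-(\tilde y_r-\hat y_r)<0$, and it follows from Lemma \ref{Lm:Apriori}(ii) otherwise.

By \eqref{Eq:Inside}, both $\tilde y-y$ and $\bar y-\tilde y$ therefore have $Q_+>0$ and $v>0$ at time $r$. Both have $|u_t|\le\delta'$. By Lemma \ref{Lm:Apriori}(iii), their $v$-coordinates stay above $-C\delta'$. The sum of these two coordinates is at most $\delta$, so each has absolute value at most $2\delta$. Lemma \ref{Lm:Apriori}(i) now yields $|\tilde y-y|\le C\delta$ on $[r,t]$. Thus $\tilde y$ stays in a fixed compact subset of $G'$. By continuation, the image of $\Psi^-_{r,t}$ contains a ball of radius $\delta'$.

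\emph{Step 3: the interval $[0,r]$.} Reverse time and exchange $u$ with $w$. The pairs $(Q_-,a_-)$ and $(Q_+,a_+)$ are replaced by $(-Q_+,-a_+)$ and $(-Q_-,-a_-)$. This preserves \eqref{Eq:Cone} and the conditions $w_0=0$, $u_t=0$, $v_r\ge c_1\delta$. So \eqref{Eq:Inside} and Step 2 apply to the reversed trajectories. The prescribed data are now the $E_+^\perp$-component at time $0$ and the $E_+$-component at time $r$, that is, the value of $\Psi^+_{0,r}$. Hence the image of $\Psi^+_{0,r}$ also contains a ball of radius $\delta'$. $\square$

\medskip

We now let $\eps\to0$ near a single saddle. The \emph{action} of a path $\psi$ on $[r,t]$ is
\begin{equation}\label{Eq:Action}
\mathcal S(\psi)=\frac12\int_r^t|\dot\psi+\nabla F(\psi)|^2ds
=\frac12\int_r^t\big(|\dot\psi|^2+|\nabla F(\psi)|^2\big)ds+F(\psi_t)-F(\psi_r)\ .
\end{equation}
The integral term on the right is at least the Agmon length of $\psi$, with equality when $|\dot\psi|=|\nabla F(\psi)|$. In particular $\mathcal S(\psi)\ge2(F(\psi_t)-F(\psi_r))$.

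\begin{theorem}\label{Thm:OneSaddle}
Let $F$ be concave--convex on $G$, and let $O\in G$ be a saddle. Then, as $\eps\to0$,
$$\eps^2\ln\tau^\eps_G\to2\rho(O,\partial G)\ \text{ in probability}\ ,\qquad
\eps^2\ln\EE\tau^\eps_G\to2\rho(O,\partial G)\ .$$
\end{theorem}

\textit{Proof.} Put $\rho_0=\rho(O,\partial G)$ and fix a small $\delta>0$. Choose $G'\supset\overline G$ on which $F$ is concave--convex. There \eqref{Eq:Cone} holds with $a_\pm=0$. Applied to the difference of two equilibria of the unperturbed flow, it shows that $O$ is the only critical point in $\overline{G'}$.

\emph{Lower bound.} We estimate $\mu(G)$ by the supersymmetry argument of \cite{HS}. Let $p$ be the index of $O$. Let $\omega$ be a normalized Dirichlet eigenform of $\Delta_h$ in degree $p$, with eigenvalue $\lambda=2h\mu_p(G)=o(h)$. Take $\chi\in\mathbf{C}_c^\infty(G)$ equal to $1$ where $\rho(O,\cdot)\le\rho_0-\delta$. Since $d_h$ commutes with $\Delta_h$, fact (W2) gives
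$$\|(\Delta_h-\lambda)d_h(\chi\omega)\|=\|d_h[\Delta_h,\chi]\omega\|=O(e^{-(\rho_0-2\delta)/h})\ .$$
By (W1), the Dirichlet operator is at least $ch$ in degree $p+1$. So $\|d_h(\chi\omega)\|=O(h^{-1}e^{-(\rho_0-2\delta)/h})$. The same argument bounds $\|d_h^*(\chi\omega)\|$. Using $\chi\omega$ as a test form, we find $\mu(G)\le e^{-(2\rho_0-5\delta)/h}$ for small $h$. Both lower bounds now follow from \eqref{Eq:Tail}.

\emph{Upper bound.} Choose a path in $G'$ from $O$ to a point $x_1\notin\overline G$, of Agmon length less than $\rho_0+\delta$, that does not return to $O$. Traverse it with speed $|\nabla F|$, after replacing a short initial piece by a segment traversed in unit time. Define $\psi$ on an interval $[0,2t_1]$ as follows: rest at $O$ for a time $R$, go to $x_1$ along this path, come back the same way, and rest for a time $R$. By \eqref{Eq:Action}, $\mathcal S(\psi)\le2\rho_0+3\delta$ for every $R$.

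By the large deviation lower bound \cite[Chapters 3, 4]{FW}, the following event has probability at least $e^{-(2\rho_0+4\delta)/h}$ for small $h$. The trajectory $y$ issued from $O$ stays in $G'$ during $[0,2t_1]$, and $\mathrm{dist}(y_{t_1},G)\ge\frac12\mathrm{dist}(x_1,G)$.

On this event, suppose that some trajectory stays in $G$ during $[0,2t_1]$. Let $z$ be its difference with $y$, and write $Q=Q_\pm(z)$. Then $Q$ is bounded, and $\dot Q\ge2\gamma|z|^2\ge2\gamma|Q|$. Hence $|Q|\le Ce^{-2\gamma R}$ on $[t_1-1,t_1+1]$. Integrating $\dot Q\ge2\gamma|z|^2$ over this interval gives $|z_{t_1}|^2\le Ce^{-2\gamma R}$. For large $R$ this is a contradiction.

Thus $\PP(\tau^\eps_G>2t_1)\le1-e^{-(2\rho_0+4\delta)/h}$. By \eqref{Eq:Submult}, $\EE\tau_G^\eps\le2t_1e^{(2\rho_0+4\delta)/h}$. Markov's inequality completes the proof. $\square$

\medskip

For example, if $F(x)=\frac12\langle Mx,x\rangle$ on $G$, the exponent is $\min_{\partial G}\langle|M|x,x\rangle$. For its last trajectory, a saddle is as deep as the well with Hessian $|M|$.

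\section{The general case: the whole landscape}

We begin with a lemma that controls all trajectories simultaneously over an exponentially long time.

\begin{lemma}\label{Lm:Windows}
Fix positive numbers $V,\delta,t_0,\eta$. With probability tending to one, the following holds. For every trajectory $y$ and every $r\le e^{(V-\delta)/h}$, there is a path $\psi$ on $[r,r+t_0]$ with $\mathcal S(\psi)\le V$ and $\sup|\psi-y|\le\eta$.
\end{lemma}

\textit{Proof.} Fix $\eta'>0$ and an integer $j$. By Schilder's theorem \cite[Chapter 3]{FW}, except with probability $e^{-(V-\delta/2)/h}$, the path $\eps(W_{j+\cdot}-W_j)$ on $[0,t_0+1]$ lies within $\eta'$ of some $f$ with $f_0=0$ and $\frac12\int|\dot f|^2\le V$. Take a union bound over $j\le e^{(V-\delta)/h}$.

For $j=\lfloor r\rfloor$, solve $\dot\psi_{j+s}=-\nabla F(\psi_{j+s})+\dot f_s$ with $\psi_j=y_j$. Since $\nabla F$ is globally Lipschitz, Gronwall's inequality gives $|\psi-y|\le C(t_0)\eta'$ for every $y$. Choose $\eta'=\eta/C(t_0)$. $\square$

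\medskip

We record one consequence. Consider a piece of trajectory that starts in $K$ and keeps a fixed distance from all critical points. By \eqref{Eq:Action}, a nearby path of duration $t_0$ has action at least $ct_0-C$. So, if $t_0$ is large, on the event of Lemma \ref{Lm:Windows} \emph{every such piece that begins before time $e^{(V-\delta)/h}$ lasts less than $t_0$}.

Let $g$ be the largest difference $b-a$ of consecutive critical values $a<b$ for which $\{F\le(a+b)/2\}$ is not contractible. Just above the lowest saddle value the sublevel set has nonzero reduced homology, whereas $K$ is a ball. Hence $g>0$. Every finite bar is made up of at most $k-1$ such gaps, so $g\ge\ell/(k-1)$. Let $\ell_{n-1}$ be the greatest length of a bar of degree $n-1$, or $0$ if there is none.

\begin{theorem}\label{Thm:General}
For every $F$ as in Section 1.1 there is $C<\infty$ such that, for every $\delta>0$,
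$$\lim_{\eps\to0}\PP\Big(2\max(g,\ell_{n-1})-\delta\le\eps^2\ln T^\eps\le C\Big)=1\ .$$
In particular, the lower bound $2\ell-\delta$ holds whenever $n=2$ or $k=2$.
\end{theorem}

\textit{Proof.} \emph{The bound by $g$.} Let $a<b$ realize $g$. Then $a$ is a saddle value. Put $K_-=\{F\le a+\delta\}$ and $K_+=\{F\le b-\delta\}$, so that $A\subset K_-\subset K_+$ for small $\delta$. Apply Lemma \ref{Lm:Windows} with $V=2g-5\delta$, and put $t=e^{(V-\delta)/h}$.

A crossing of the band between $\partial K_-$ and $\partial K_+$ before time $t$ would last less than $t_0$. If it went upwards, the approximating path would have action at least $2(g-2\delta)-O(\eta)>V$. Hence, up to time $t$, no trajectory that has visited $K_-$ leaves $K_+$.

Suppose that $T^\eps\le t$ on this event. Then $\varphi_t(K)\subset K_+$. The maps $\varphi_s$, $0\le s\le t$, form a homotopy inside $K_+$ from the inclusion $K_-\to K_+$ to $\varphi_t|_{K_-}$. The latter map extends over the ball $K$, so the inclusion is null-homotopic. It is also a homotopy equivalence, since there is no critical value in between. So $K_+$ is contractible, contrary to the choice of $a$ and $b$.

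\emph{The bound by $\ell_{n-1}$.} Let $[a,b)$ be a bar of degree $n-1$. By Alexander duality, $\{F>a\}$ has a bounded component $G$ with $\max_GF=b$. It lies in $K\setminus A$, so $T^\eps\ge\tau_G^\eps$.

Take $\chi\in\mathbf{C}_c^\infty(G)$ equal to $1$ where $F\ge a+\delta$. On the $n$-form $\chi e^{F/h}dx$, the quadratic form of $\Delta_h$ equals $h^2\int|\nabla\chi|^2e^{2F/h}dx$. Hence $\mu_n(G)\le e^{-2(b-a-2\delta)/h}$ for small $h$. The last assertion of Theorem \ref{Thm:Tail} gives the bound.

\emph{The upper bound.} Let $R_j=\sup_{x\in K}|\varphi_j(x)|$ and $\xi_j=\sup_{s\le1}|W_{j+s}-W_j|$. For a large constant $R\ge R_0$, comparison with the unperturbed flow gives
$$R_{j+1}\le\max(R_j-c_0,R)+C\eps\xi_j\ .$$
By induction,
$$R_j\le R+c_0+\max_{0\le i\le j}\sum_{l=i}^{j-1}(C\eps\xi_l-c_0)\ .$$
Call $j$ \emph{good} if $R_j\le R':=R+c_0+1$. The sums form a random walk with negative drift, so the probability that $j$ is good tends to one, uniformly in $j$. By Markov's inequality, at least half of the first $N$ integers are good with probability tending to one, uniformly in $N$.

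Let $A$ contain the ball of radius $3\eta$ about $x^*$. Choose a polygonal path $f$, starting at $0$, such that for each $|x|\le R'$ the path $x+f$ passes within $\eta$ of $x^*$. Traverse $f$ in a time less than $1$, and so short that the drift displaces these points by less than $\eta$. With probability at least $e^{-C_1/h}$, the noise follows $f$ within $\eta$. If this happens right after a good time $j$, then $T^\eps\le j+1$.

By the strong Markov property, the first $N/2$ good times all fail with probability at most $(1-e^{-C_1/h})^{N/2}$. Take $N$ of order $e^{(C_1+1)/h}$. $\square$

\medskip

We now describe the landscapes for which we determine the exponent.

\begin{definition}[well separated groups]\label{Def:Groups}
The saddles of $F$ form well separated groups if they are covered by disjoint bounded open convex sets $G_1,\dots,G_m$, each containing a saddle, with the following properties.

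(i) $\overline{G_i}\subset K\setminus A$, and $F$ satisfies the splitting condition on each $G_i$.

(ii) $D>2\ell+\vartheta$. Here $D$ is the least Agmon distance from a saddle to the boundary of the set $G_i$ containing it, and $\vartheta$ is the largest difference between two saddle values in the same $G_i$.
\end{definition}

Such landscapes arise whenever saddles have just been created. Let $F_0$ have one nondegenerate minimum, and let its other critical points be finitely many folds of positive index. This means that near each of them $F_0=\mathrm{const}-|u|^2+v^3+|w|^2$ in suitable coordinates, with $\dim u\ge1$. Let the $G_i$ be small balls around the folds.

Let $F$ be a Morse function that is $\mathbf{C}^{(2)}$-close to $F_0$ and has saddles. Discard the balls that contain none. Then (i) holds, $\vartheta$ is small, and $D$ is bounded below. The function $F_0$ has no finite bar, so the stability theorem \cite{CEH} gives $\ell\le2\sup|F-F_0|$. Thus (ii) holds as well. Perturbations of the form $\eta^3f(v/\eta)$, suitably cut off, create any even number of saddles at each fold.

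\begin{lemma}\label{Lm:Spectrum}
Let the saddles form well separated groups. Then
$$h\ln\min_i\mu(G_i)\to-2\ell\ .$$
The same holds for slightly larger convex sets $G_i'\supset\overline{G_i}$.
\end{lemma}

\textit{Proof.} Since $K$ is a ball, we can extend $F$ and the Euclidean metric from a neighborhood of $K$ to the sphere $S^n$, adding only one critical point, a nondegenerate maximum. The finite bars do not change. By (W3), the least nonzero eigenvalue $\lambda$ of $\Delta_h$ on the sphere satisfies $h\ln\lambda\to-2\ell$. It has a normalized eigenform $\omega$ of some degree between $1$ and $n-1$.

The kernel of $\Delta_h$ on the sphere is spanned by $e^{-F/h}$ and $e^{F/h}\mathrm{vol}$. After normalization, both have mass $o(1)$ on $G_i'$. A Dirichlet eigenform on $G'_i$, extended by zero, is therefore almost orthogonal to the kernel. Hence
$$2h\mu(G_i)\ge2h\mu(G_i')\ge(1-o(1))\lambda\ .$$

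For the converse we use the identity, valid for real smooth $\chi$,
\begin{equation}\label{Eq:IMS}
\langle\Delta_h(\chi\omega),\chi\omega\rangle=\lambda\|\chi\omega\|^2+h^2\big\||\nabla\chi|\,\omega\big\|^2\ .
\end{equation}
If $\chi$ is supported near the minimum or the maximum, then by (W1) the left side is at least $ch\|\chi\omega\|^2$. So $\omega$ has mass $o(1)$ near these two points. By (W2), its mass therefore concentrates at the saddles.

Let $\rho_i$ be the Agmon distance to the set of saddles in $G_i$. Choose $\chi_i$ equal to $1$ on $\{\rho_i\le D/2\}$ and supported in $\{\rho_i<D/2+\delta\}\subset G_i$. For some $i$ we have $\|\chi_i\omega\|^2\ge1/(2m)$. The support of $\nabla\chi_i$ is at Agmon distance at least $D/2-\delta$ from every critical point. By \eqref{Eq:IMS} and (W2),
$$2h\mu(G_i)\le\lambda+O(e^{-(D-4\delta)/h})\ .$$
Since $D>2\ell$, the right side is $(1+o(1))\lambda$ for small $\delta$. $\square$

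\medskip

We can now prove the main theorem.

\begin{theorem}\label{Thm:Main}
Let $F$ be as in Section 1.1, and let its saddles form well separated groups. Then
$$\eps^2\ln T^\eps\to2\ell\quad\text{in probability as }\eps\to0\ .$$
\end{theorem}

\textit{Proof.} We have $T^\eps\ge\tau^\eps_{G_i}$ for each $i$. So \eqref{Eq:Tail} gives
$$\PP(T^\eps>t)\ge\exp\big(-t\min_i\mu(G_i)\big)\ ,$$
and the lower bound follows from Lemma \ref{Lm:Spectrum}.

For the upper bound fix a small $\delta>0$. Put $t_1=e^{(2\ell+\delta)/h}$ and $t=(2m+3)t_1$, and divide $[0,t]$ into blocks of length $t_1$. By \eqref{Eq:TailUpper} and Lemma \ref{Lm:Spectrum}, $\PP(\tau^\eps_{G_i}>t_1)\to0$ for each $i$. Hence, with probability tending to one,
\begin{equation}\label{Eq:NoBlock}
\text{no trajectory stays in a single $G_i$ during a whole block.}
\end{equation}

Let $B$ be the union of very small closed balls around the saddles. Apply Lemma \ref{Lm:Windows} with $V=2\ell+3\delta$, with $t_0$ large and $\eta$ small. We work on the event of that lemma and assume \eqref{Eq:NoBlock}. Suppose that a trajectory issued from $K$ avoids $A$ during $[0,t]$. Then each time interval that it spends outside $B$ is shorter than $t_0$.

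Call an excursion from $B$ to $B$ a \emph{passage} if it leaves $\bigcup_iG_i$. Consider a passage from the ball around a saddle $O\in G_i$ to the ball around a saddle $O'\in G_j$, where $j=i$ is allowed. If the balls and $\eta$ are small enough, the approximating path has Agmon length at least $2D-\delta$. Then \eqref{Eq:Action} gives
$$2\ell+3\delta\ge2D+F(O')-F(O)-2\delta\ .$$
Since $D>2\ell+\vartheta$, we obtain $F(O')+\vartheta<F(O)$ for small $\delta$. So the highest saddle value in $G_j$ is strictly below the highest saddle value in $G_i$. Between passages the trajectory remains in one of the sets $G_i$. Therefore there are at most $m-1$ passages.

Together with the initial and the final interval outside $B$, this makes at most $m+1$ exceptional intervals. Each is shorter than $t_0$ and so meets at most two blocks. Some block therefore meets none of them. During that block the trajectory stays in a single $G_i$, which contradicts \eqref{Eq:NoBlock}. Hence $T^\eps\le t$ with probability tending to one. $\square$

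\medskip

The hypothesis of Theorem \ref{Thm:Main} cannot simply be dropped. Let $n\ge5$. Build the $n$-ball from a $0$-handle, a cancelling pair of handles of indices $1,2$, and a cancelling pair of indices $2,3$. Slide the $2$-handle of the second pair twice over that of the first, so that it winds twice around the $1$-handle, and attach it before the other $2$-handle (see \cite{Milnor} for these operations). This gives a function $F$ as in Section 1.1 with four saddles, of indices $1,2,2,3$. After composing with an increasing function, we may take the saddle values to be $1$, $1+\eta$, $2$, $2+\eta$.

The finite bars over $\R$ are $[1,1+\eta)$ and $[2,2+\eta)$, so $\ell=\eta$. But between the levels $1+\eta$ and $2$ the sublevel sets have fundamental group $\mathbb{Z}/2$. By Theorem \ref{Thm:General}, the exponent of $T^\eps$ is at least $2(1-\eta)$. Thus in general the last trajectory can be delayed by topology that the real barcode, and hence the exponents in (W3), do not record.

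We close with the diffusion model of the stochastic gradient method used in \cite{YHL}. With stepsize $\beta$ and unit noise covariance, it is
$$dX_t=-\beta\nabla F(X_t)\,dt+\beta\,dW_t\ .$$
The flow $X_{t/\beta}$ has the law of \eqref{Eq:Flow} with $\eps=\sqrt\beta$. Theorems \ref{Thm:General} and \ref{Thm:Main} therefore give the following.

\begin{corollary}\label{Cor:SGD}
Run the diffusion $X$ from all initial points of $K$ with the same $W$, and let $\Theta^\beta$ be the time by which all of them have visited $A$.

(i) There is $C$ such that, for every $\delta>0$, we have $2g-\delta\le\beta\ln\Theta^\beta\le C$ with probability tending to one as $\beta\downarrow0$.

(ii) If the saddles form well separated groups, then $\beta\ln\Theta^\beta\to2\ell$ in probability.
\end{corollary}

\end{document}
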